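# The Price of Security Beyond Two Buses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The price of security is the ratio of the cost of security-constrained economic dispatch to that of ordinary economic dispatch. Hajiesmaili, Cai, and Mallada determined its worst-case value for two buses joined by two lines. We study the same model (DC flows, linear costs, preventive protection against single line outages) on every network that no single outage disconnects. If each bus can cover its own demand and unit costs differ by a factor of at most $\rho$, the worst case over costs, demands, and capacities is exactly $\rho-(\rho-1)\tau$, where $\tau$ depends only on the network. We construct a worst-case instance and bound $\tau$ in closed form. Without the assumption on local generation, the formula holds for all line parameters if and only if every block of the topology is a bundle of parallel lines or a simple triangle. On every other topology, suitable parameters bring the price arbitrarily close to the trivial bound $\rho$. For prescribed costs and sufficient local generation, we give an exact maximum-flow formula on radial networks with two cost levels. We also prove NP-hardness on radial networks with three levels, and inapproximability on general networks with two.

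## I. Introduction

A system operator must serve demand cheaply while keeping the grid able to survive failures. Economic dispatch (ED) addresses the first requirement. Security-constrained economic dispatch (SCED) adds the second, either preventively, through one dispatch that is safe after every single outage [2], or correctively, by allowing redispatch [3].

The SCED literature is largely algorithmic, and the cost of security has mostly been evaluated on particular systems, e.g., [4]. Hajiesmaili, Cai, and Mallada [1] introduced a worst-case measure, the *price of security*. For preventive dispatch on two buses and two lines, with unit costs $\alpha_1\le\alpha_2$, they proved that

$$
\mathsf{PoS}=\rho-(\rho-1)\frac{f^{\sf sc}}{f^{\sf ed}},\qquad \rho=\frac{\alpha_2}{\alpha_1}, \tag{1}
$$

where $f^{\sf sc}$ and $f^{\sf ed}$ are the largest transfers with and without security constraints. They left general networks open, and suggested examining the maximum flow from a cheap region to an expensive one.

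We know of no extension of (1) to larger networks. The closest work concerns related quantities. Shokri Gazafroudi, Neumann, and Brown [5] approximate the secure region by scaling down line limits. Anderson, Zhou, and Low [6] study the worst-case sensitivity of DC dispatch to demand.

In this paper, we extend (1) to general networks and determine where the extension stops. Call an instance *self-sufficient* if each bus can cover its own demand. For such instances, the worst case over all costs in $[1,\rho]$ has the form (1) on every network, with a network parameter $\tau$ in place of $f^{\sf sc}/f^{\sf ed}$ (Theorem 1). It follows that two buses are the worst topology for these instances, given the spreads of costs and line limits. This parallels Roughgarden's theorem on the price of anarchy [7].

Scarce local generation produces an effect that two buses cannot show. The formula remains valid for all feasible instances and all line parameters exactly when the topology is assembled from parallel bundles and simple triangles. On any other topology, security can force almost all cheap generation out of the dispatch (Theorem 2).

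Finally, we fix the costs. For self-sufficient instances with two cost levels, maximum flows determine the price of security on radial networks (Theorem 3). On general networks, no polynomial-time computable quantity determines it, even roughly, unless P = NP (Theorem 4).

## II. System Model

### A. Power System

A network is a graph $\mathcal G=(\mathcal V,\mathcal E)$, possibly with parallel lines, with susceptances $B_e>0$ and limits $\bar f_e>0$. We assume that it has at least two buses and remains connected after any one line is deleted.

An *injection* is a vector $p\in\mathbb R^{\mathcal V}$ whose entries sum to zero. Under the DC model, it determines angles $\phi$ up to a constant, and line $e=(i,j)$ carries $f_e=B_e(\phi_i-\phi_j)$. We call $\ell_e:=\bar f_e/B_e$ the *angle limit* of $e$.

We write $x^+$ and $x^-$ for the positive and negative parts of a vector, and $x(A):=\sum_{v\in A}x_v$. The *volume* of an injection is $\operatorname{vol}(p):=p^+(\mathcal V)$. DC flows are acyclic, so no line carries more than $\operatorname{vol}(p)$.

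### B. Economic Dispatch and Security Constraints

Let $P$ be the polytope of injections that respect all limits in $\mathcal G$. Let $S\subseteq P$ consist of those that also respect all limits in $\mathcal G-k$, for every line $k$. Given costs $\alpha>0$ and an instance $\omega=(\bar q,d)$ of nonnegative capacities and demands, define

$$
\begin{aligned}
\mathsf{ED}:\quad & c_{\sf ed}=\min\{\alpha^{\mathsf T}q:\ 0\le q\le\bar q,\ q-d\in P\},\\
\mathsf{SCED}:\quad & c_{\sf sc}=\min\{\alpha^{\mathsf T}q:\ 0\le q\le\bar q,\ q-d\in S\}.
\end{aligned}
$$

### C. Price of Security

Let $\Omega$ be the set of instances with $d\ne0$ for which both problems are feasible. Let $\Omega_0\subseteq\Omega$ be the set of self-sufficient instances, i.e., those with $\bar q\ge d$.

**Definition 1.** Put $\mathsf{PoS}(\alpha,\omega):=c_{\sf sc}/c_{\sf ed}$, and

$$
\mathsf{PoS}(\alpha):=\sup_{\omega\in\Omega}\mathsf{PoS}(\alpha,\omega),\qquad
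\mathsf{PoS}_0(\alpha):=\sup_{\omega\in\Omega_0}\mathsf{PoS}(\alpha,\omega).
$$

The first supremum is the metric of [1]. We normalize costs so that $\alpha\in[1,\rho]^{\mathcal V}$. Every dispatch then costs between $d(\mathcal V)$ and $\rho\,d(\mathcal V)$, so $1\le\mathsf{PoS}_0(\alpha)\le\mathsf{PoS}(\alpha)\le\rho$.

Write $s\preceq p$ if each $s_v$ lies between $0$ and $p_v$. Thus $s$ is obtained from $p$ by curtailing exports and imports.

**Definition 2.** The *secure fraction* of the network is

$$
\tau:=\inf_{p\in P\setminus\{0\}}\ \max_{s\in S,\ s\preceq p}\ \frac{\operatorname{vol}(s)}{\operatorname{vol}(p)}. \tag{2}
$$

## III. Analysis of General Topologies

We examine in turn the roles of line parameters, demands, generation capacities, and costs. The proofs are collected in the Appendix.

### A. Impact of Line Parameters

The simplest curtailment scales all injections equally. Let $\theta$ be the largest number in $[0,1]$ with $\theta P\subseteq S$. Uniform factors of this kind are studied in [5]. Since $\theta p\preceq p$, we have $\tau\ge\theta$.

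Let $\delta_{ij}$ be the shortest-path distance between buses $i$ and $j$ when lines have lengths $\ell_e$. For distinct lines $e=(i,j)$ and $k=(u,v)$, let $\Lambda_{ek}$ be the flow on $e$ when one unit is sent from $u$ to $v$ in $\mathcal G-k$. This is the usual line outage distribution factor [8]. For each such pair, orient $e$ so that $\Lambda_{ek}\in[0,1]$, and put

$$
M_{ek}:=B_e\delta_{ij}+\Lambda_{ek}B_k\delta_{uv}
-\min\{B_e,\Lambda_{ek}B_k\}\,[\delta_{ij}+\delta_{uv}-\delta_{iv}-\delta_{uj}]^+ .
$$

**Lemma 1.** *For every network,*

$$
\frac1\tau\le\frac1\theta=\max\Big\{1,\ \max_{e\ne k}\frac{M_{ek}}{\bar f_e}\Big\}
\le 1+\max_{e\neq k}\Lambda_{ek}\frac{\bar f_k}{\bar f_e}.
$$

For two buses and two lines, $M_{ek}=(B_1+B_2)\min\{\ell_1,\ell_2\}=f^{\sf ed}$. Hence $\theta$ is the ratio that appears in (1).

### B. Impact of Demands

For nonzero $p\in P$, let $\omega_p$ be the self-sufficient instance

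$$
d=p^-,\qquad \bar q=p^++p^-.
$$

Exporters have no demand, and importers can replace exactly their own imports. The SCED cost of $\omega_p$ is

$$
\Phi_\alpha(p):=\min\{\alpha^{\mathsf T}(p^-+s):\ s\in S,\ s\preceq p\}.
$$

Let $\mathcal X$ be the finite set of nonzero vertices of the polytopes obtained by intersecting $P$ with the closed orthants.

**Lemma 2.** *For every network and every cost vector,*

$$
\mathsf{PoS}_0(\alpha)=\max_{p\in\mathcal X}\mathsf{PoS}(\alpha,\omega_p)
=\max\Big\{1,\ \max_{p\in\mathcal X}\frac{\Phi_\alpha(p)}{\alpha^{\mathsf T}p^+}\Big\}.
$$

*Moreover, the infimum in (2) is attained at some $p^\star\in\mathcal X$.*

Lemma 2 extends the observation in [1] that the worst case has no demand at the exporting bus. Maximizing over costs gives our first theorem.

**Theorem 1.** *For every network and every $\rho\ge1$,*

$$
\max_{\alpha\in[1,\rho]^{\mathcal V}}\mathsf{PoS}_0(\alpha)=\rho-(\rho-1)\tau\ \le\ \rho-(\rho-1)\theta. \tag{3}
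$$

*The maximum is attained by $\omega_{p^\star}$, with cost $1$ where $p^\star_v>0$ and cost $\rho$ elsewhere.*

The secure fraction is explicit in several cases. Recall that a *block* is a maximal connected subgraph with no cut vertex of its own. A *corridor* is a block with two buses, i.e., a bundle of at least two parallel lines. A network is *radial* if all its blocks are corridors. A corridor $J$ with total susceptance $B_J$ has transfer limits

$$
f^{\sf ed}_J=B_J\min_{e\in J}\ell_e,\qquad
f^{\sf sc}_J=\min_{k\in J}\Big((B_J-B_k)\min_{e\in J\setminus\{k\}}\ell_e\Big)<f_J^{\sf ed}.
$$

**Corollary 1.**

(a) *On a radial network, $\tau=\theta=\min_J f^{\sf sc}_J/f^{\sf ed}_J$.*

(b) *If line limits differ by a factor of at most $\gamma$, then $\mathsf{PoS}_0(\alpha)\le(1+\gamma\rho)/(1+\gamma)$ on every network. A two-bus network attains this bound.*

(c) *Suppose that all lines have the same susceptance and limit. Then $\tau=1/2$ if there is a two-line cut, as in rings and rectangular grids. On the complete graph with $n\ge3$ buses, $\tau=(n-2)/(n-1)$.*

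### C. Impact of Generation Capacities

Curtailing an import requires local generation to replace it. We now drop that assumption. Call a topology *tree-like* if each block is a corridor or a triangle without parallel lines.

**Lemma 3.** *Let $\mathcal G$ be tree-like, let $\omega\in\Omega$, and let $q$ be optimal for SCED. Let $A=\{v:\alpha_v\le t\}$ for some $t$. If $0\le g\le\bar q$, $0\le r\le d$, and $g-r\in S$, then $q(A)\ge g(A)$.*

Thus, on a tree-like network, shedding load never allows more cheap generation to be used. This property replaces self-sufficiency and leads to the following classification.

**Theorem 2.** *Fix a topology $\mathcal G$ and $\rho>1$.*

(a) *If $\mathcal G$ is tree-like, then for all susceptances and limits,*

$$
\max_{\alpha\in[1,\rho]^{\mathcal V}}\mathsf{PoS}(\alpha)=\rho-(\rho-1)\tau. \tag{4}
$$

(b) *Otherwise, for every $\varepsilon>0$, there are susceptances, limits in $\{1,3\}$, and costs in $\{1,\rho\}$ such that $\tau\ge1/4$ and $\mathsf{PoS}(\alpha)\ge\rho-(\rho-1)\varepsilon$.*

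*Hence (4) holds for all line parameters if and only if $\mathcal G$ is tree-like.*

For a single corridor, we may take $p^\star=(f^{\sf ed},-f^{\sf ed})$. Part (a) then recovers both (1) and the worst-case demand found in [1].

A four-bus ring with equal susceptances illustrates part (b). Place a cheap generator at one bus and expensive generators at its two neighbors. Place two units of demand, and no generation, at the opposite bus. Give limit $1$ to the two lines at the cheap bus and limit $3$ to the others. ED uses only the cheap generator. Security limits the combined output of the cheap generator and either neighbor to one unit, so serving both units forces the cheap output to zero. The price of security is exactly $\rho$.

### D. Cheap and Expensive Regions

Now prescribe the costs, so that each bus is either cheap (cost $1$) or expensive (cost $\rho$). In a radial network, a directed corridor $J$ separates the buses into a tail side and a head side. Let $F_J$ be the maximum flow from the cheap buses on the tail side to the expensive buses on the head side, under the corridor capacities $f^{\sf ed}$.

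**Theorem 3.** *For every radial network and every $\alpha\in\{1,\rho\}^{\mathcal V}$,*

$$
\mathsf{PoS}_0(\alpha)=\rho-(\rho-1)\psi,\qquad
\psi:=\min\Big\{1,\ \min_{J:\,F_J>0}\frac{f^{\sf sc}_J}{F_J}\Big\},
$$

*where $J$ ranges over directed corridors and an empty minimum is $+\infty$.*

This confirms the role of maximum flow suggested in [1] for radial networks. The minimizing corridor may lie inside a region, so the total transfer capacity between the regions is not enough to determine the price.

## IV. Complexity Results

The set $\mathcal X$ in Lemma 2 can be exponentially large, whereas Theorem 3 can be evaluated in polynomial time. Unless P = NP, neither the restriction to two cost levels nor the restriction on topology can simply be dropped.

**Theorem 4.**

(a) *For radial networks with costs in $\{1,2,4\}$, it is NP-hard to decide whether $\mathsf{PoS}(\alpha)\ge17/10$. The same holds for $\mathsf{PoS}_0(\alpha)$.*

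(b) *Fix $\varepsilon\in(0,1/2)$. Given $\rho>1$ and a network in which one bus has cost $1$ and all others have cost $\rho$, it is NP-hard to distinguish $\mathsf{PoS}_0(\alpha)\le\rho^{\varepsilon}$ from $\mathsf{PoS}_0(\alpha)\ge\rho^{1-\varepsilon}$.*

Part (a) uses line limits encoded in binary. In part (b), the exponents are essentially the widest possible, since the price always lies in $[1,\rho]$.

## V. Conclusions and Future Directions

For self-sufficient instances and worst-case costs, the two-bus formula extends exactly to general networks. For unrestricted instances, it holds for all line parameters precisely on tree-like topologies. With prescribed costs, the self-sufficient problem has an explicit solution on radial networks with two cost levels and is intractable in general.

We have not settled the complexity of computing $\tau$ itself, or whether Theorem 4(b) also holds over all of $\Omega$. Corrective dispatch and multiple outages are further natural directions.

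## References

[1] M. H. Hajiesmaili, D. Cai, and E. Mallada, "Understanding the inefficiency of security-constrained economic dispatch," *Proc. IEEE CDC*, 2017. arXiv:1706.00722.

[2] O. Alsac and B. Stott, "Optimal load flow with steady-state security," *IEEE Trans. Power App. Syst.*, 1974.

[3] A. Monticelli, M. V. F. Pereira, and S. Granville, "Security-constrained optimal power flow with post-contingency corrective rescheduling," *IEEE Trans. Power Syst.*, 1987.

[4] T. Guler, *Multiarea System Reliability: The Economic Evaluation of System Security Criteria*, Ph.D. dissertation, Univ. of Illinois at Urbana-Champaign, 2009.

[5] A. Shokri Gazafroudi, F. Neumann, and T. Brown, "Topology-based approximations for N−1 contingency constraints in power transmission networks," 2022. arXiv:2211.00970.

[6] J. Anderson, F. Zhou, and S. H. Low, "Worst-case sensitivity of DC optimal power flow problems," 2020. arXiv:2004.01572.

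[7] T. Roughgarden, "The price of anarchy is independent of the network topology," *J. Comput. Syst. Sci.*, 2003.

[8] A. J. Wood and B. F. Wollenberg, *Power Generation, Operation, and Control*, 2nd ed., Wiley, 1996.

[9] C. Villani, *Topics in Optimal Transportation*, AMS, 2003.

[10] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Math. Programming*, 1974.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[12] J. Håstad, "Clique is hard to approximate within $n^{1-\epsilon}$," *Acta Math.*, 1999.

[13] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, 2007.

## Appendix

Throughout, a *state* is either the intact network or the network with one line removed.

### A. Proof of Lemma 1

The restriction of a DC flow to $\mathcal G-k$ is again a DC flow. By superposition, the flow on $e$ after the outage of $k$ is therefore

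$$
f_e+\Lambda_{ek}f_k=a(\phi_i-\phi_j)+b(\phi_u-\phi_v), \tag{5}
$$

where $a=B_e$, $b=\Lambda_{ek}B_k$, and $f,\phi$ refer to the intact network.

An injection belongs to $P$ exactly when its angles are 1-Lipschitz for the metric $\delta$. Kantorovich–Rubinstein duality [9] states that, for nonnegative masses $\mu,\nu$ with equal totals, the maximum of $\phi^{\mathsf T}(\mu-\nu)$ over such $\phi$ is the least cost of transporting $\mu$ to $\nu$ at unit costs $\delta$.

Apply this with supplies $a$ at $i$ and $b$ at $u$, and demands $a$ at $j$ and $b$ at $v$. A plan that sends $t\in[0,\min\{a,b\}]$ from $i$ to $v$ costs

$$
a\delta_{ij}+b\delta_{uv}-t(\delta_{ij}+\delta_{uv}-\delta_{iv}-\delta_{uj}).
$$

The minimum over $t$ is $M_{ek}$. Since $P=-P$, this is the largest absolute value of (5) on $P$, which gives the formula for $\theta$. The left side of (5) also gives $M_{ek}\le\bar f_e+\Lambda_{ek}\bar f_k$. ∎

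### B. Proof of Lemma 2

Let $R$ denote the last expression in the displayed formula of the lemma. For $p$ in a fixed orthant, the condition $s\preceq p$ is a system of linear inequalities in $(s,p)$, and $p^+,p^-$ are linear. Hence $\Phi_\alpha$ is convex there. The inequality

$$
\Phi_\alpha(p)\le R\,\alpha^{\mathsf T}p^+
$$

holds on $\mathcal X\cup\{0\}$, so it holds throughout $P$.

Take $\omega\in\Omega_0$ with ED optimum $d+p$. Then $d\ge p^-$, so $z:=\alpha^{\mathsf T}(d-p^-)\ge0$. If $s\preceq p$, each entry of $d+s$ lies between the entries of $d$ and $d+p$, so $0\le d+s\le\bar q$. Therefore

$$
c_{\sf sc}\le\Phi_\alpha(p)+z\le R(\alpha^{\mathsf T}p^++z)=R\,c_{\sf ed}.
$$

Conversely, $\omega_p$ has $c_{\sf sc}=\Phi_\alpha(p)$ and $c_{\sf ed}\le\alpha^{\mathsf T}p^+$, and its price is at least $1$. This proves the formula.

Similarly, $\max\{\operatorname{vol}(s):s\in S,\ s\preceq p\}$ is concave on each orthant, where $\operatorname{vol}(p)$ is linear. The least ratio in (2) over $\mathcal X$ is thus a lower bound for all nonzero $p\in P$. ∎

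### C. Proof of Theorem 1 and Corollary 1

Passing from $p$ to an injection $s\preceq p$ reduces total exports and total imports by the same amount, $\operatorname{vol}(p)-\operatorname{vol}(s)$. Hence

$$
\alpha^{\mathsf T}(p^-+s)-\alpha^{\mathsf T}p^+\le(\rho-1)\big(\operatorname{vol}(p)-\operatorname{vol}(s)\big),
\qquad \alpha^{\mathsf T}p^+\ge\operatorname{vol}(p).
$$

Both are equalities when exporters have cost $1$ and importers have cost $\rho$. Optimizing over $s$ gives

$$
\Phi_\alpha(p)/\alpha^{\mathsf T}p^+\le1+(\rho-1)(1-\tau),
$$

with equality for $p^\star$ and the stated costs. Lemma 2 now proves Theorem 1.

For Corollary 1(a), $P$ and $S$ are defined by the bounds $f_J^{\sf ed}$ and $f_J^{\sf sc}$ on corridor flows. Thus $\theta\ge\min_J f_J^{\sf sc}/f_J^{\sf ed}$. A transfer of $f_J^{\sf ed}$ between the ends of $J$ shows that $\tau\le f_J^{\sf sc}/f_J^{\sf ed}$.

For (b), Lemma 1 gives $\tau\ge1/(1+\gamma)$. Equality holds for two parallel lines with $B_1=\bar f_1=1$ and $B_2=\bar f_2=\gamma$.

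For (c), normalize all limits and susceptances to $1$, and consider a cut with $\lambda$ lines. Setting the angles to $1$ on one side and $0$ on the other gives $p\in P$ of volume $\lambda$. Every secure $s\preceq p$ sends its entire volume across the cut, so $\operatorname{vol}(s)\le\lambda-1$. Thus $\tau\le1-1/\lambda$. For $\lambda=2$, this matches Lemma 1.

On the complete graph, take $\lambda=n-1$. After an outage, a transfer between the ends of the lost line splits equally over $n-2$ two-line paths. Hence $\max\Lambda_{ek}=1/(n-2)$, and the bounds match again. ∎

### D. Proof of Lemma 3

We first describe $S$. For a bus $v$ in a given block, let $X_v$ be the component containing $v$ after the lines of that block are deleted. The flow in the block is its own DC flow for the injections $\pi_v=p(X_v)$. Outages in other blocks do not change it.

A corridor $J$ therefore imposes exactly $|\pi_v|\le f_J^{\sf sc}$. In a triangle on buses $1,2,3$, each outage leaves a path. The three outages together impose

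$$
|\pi_1|\le\min\{\bar f_{12},\bar f_{13}\}
$$

and the two analogous inequalities.

These also imply the limits of the intact triangle. Indeed, suppose that $\phi_1\ge\phi_2$. If $\phi_3\le\phi_1$, then $f_{12}\le\pi_1$. Otherwise, $f_{12}\le-\pi_2$. In both cases, $f_{12}\le\bar f_{12}$.

Replace each corridor by one edge, and each triangle by a star with a new center that has no generation or demand. Give the edges the capacities just described. The result is a tree $T$, and $S$ is exactly the set of injections whose flow on $T$ respects these capacities.

We now use a standard residual-cut argument; compare [10]. Consider the flow of $q-d$ on $T$. Let $Y$ consist of the buses $a\in A$ with $q_a<\bar q_a$, together with all nodes reachable from them along edges that are unsaturated in the direction of travel.

Every bus in $A\setminus Y$ generates at capacity. Every bus in $Y\setminus A$ generates zero, since otherwise a small amount of its output could be moved to a cheaper bus. Every edge leaving $Y$ is saturated outward, so $(q-d)(Y)\ge(g-r)(Y)$. Since $d\ge r$, it follows that $q(Y)\ge g(Y)$. Therefore

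$$
q(A)=\bar q(A\setminus Y)+q(Y)\ge g(A\setminus Y)+g(Y)\ge g(A).\qquad∎
$$

### E. Proof of Theorem 2

**Part (a).** Let $q'=d+p$ and $q$ be optimal for ED and SCED. Choose $s\in S$ with $s\preceq p$ and $\operatorname{vol}(s)\ge\tau\operatorname{vol}(p)$. Put

$$
g=q'-(p-s)^+,\qquad r=d-(p-s)^-.
$$

Since $q'\ge p^+$ and $d\ge p^-$, we have $0\le g\le\bar q$ and $0\le r\le d$. Also, $g-r=s$. For $A_t=\{v:\alpha_v\le t\}$, Lemma 3 gives

$$
\Delta_t:=q'(A_t)-q(A_t)\le\operatorname{vol}(p)-\operatorname{vol}(s)\le(1-\tau)d(\mathcal V).
$$

The two dispatches have the same total output, so

$$
c_{\sf sc}-c_{\sf ed}=\int_1^\rho\Delta_t\,dt. \tag{6}
$$

Together with $c_{\sf ed}\ge d(\mathcal V)$, this proves the upper bound in (4). Theorem 1 supplies the matching instance.

**Part (b).** A block with at least four buses contains a cycle of length at least four. Indeed, given a triangle in such a block, a fourth bus has paths to two distinct vertices of the triangle that are otherwise disjoint from it and from each other. These paths produce a longer cycle.

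Thus $\mathcal G$ has a subgraph $H$ that is either such a cycle or a triangle with one doubled side. We first construct an instance on $H$. One bus $u$ has cost $1$, and all others have cost $\rho$. The lines called *critical* below have limit $1$. All other lines have limit $3$, which cannot be exceeded because total demand is at most $3$.

**Case 1: $H$ is a cycle of length at least four.** Let $v_1,v_2$ be the neighbors of $u$, and let $w$ be another bus. The two lines at $u$ are critical. Choose susceptances so that the two arcs from $u$ to $w$ have equal reactance. Place demand $D=2$ at $w$, capacity $3$ at each of $u,v_1,v_2$, and no other demand or capacity.

The dispatch $q_u=2$ is feasible for ED. The dispatch $q_{v_1}=q_{v_2}=1$ is secure: in every state, its two transfers each send at most one unit through $u$, in opposite directions.

After a line on the arc from $v_i$ to $w$ fails, the outputs of $u$ and $v_i$ cross the same critical line. Every secure dispatch therefore satisfies

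$$
q_u+q_{v_1}\le1,\qquad q_u+q_{v_2}\le1. \tag{7}
$$

**Case 2: $H$ is a triangle with a doubled side.** Name its buses $u,v,w$ so that lines $e_1,e_2$ join $u$ and $w$. Give $e_2$ susceptance $2$ and the other lines susceptance $1$. Only $e_1$ is critical. Place demand $D=3$ at $w$, capacity $3$ at each of $u,v$, and no other demand or capacity.

The dispatch $q_u=3$ sends $6/7$ over $e_1$, so it is feasible for ED. The dispatch $q_v=3$ sends $3/7$ over $e_1$ in the intact network. It sends $0$, $1$, and $1$ after the outages of $uv$, $vw$, and $e_2$, respectively, so it is secure. The outage of $e_2$ imposes

$$
(2q_u+q_v)/3\le1. \tag{8}
$$

**Extension to $\mathcal G$.** Give the remaining lines limit $3$ and susceptance $\sigma$, and the remaining buses no capacity or demand. In every state, $H$ remains connected and each line carries at most $3$. The angles on $H$ therefore lie in an interval whose length is bounded independently of $\sigma$.

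By the maximum principle, all other angles lie in that interval too, so lines outside $H$ carry $O(\sigma)$. Consequently, flows on $H$ differ by $O(\sigma)$ from those of $H$ alone, uniformly over states and dispatches.

Given $\eta\in(0,1)$, choose $\sigma$ so that this difference is at most $\eta$, and reduce the demand to $(1-\eta)D$. After scaling by $1-\eta$, the cheap dispatch above is feasible for ED and the expensive one is secure.

Every secure dispatch satisfies (7) or (8) with right-hand side $1+\eta$. In either case, balance gives $q_u\le2\eta D$. Hence

$$
\mathsf{PoS}(\alpha)\ge\rho-(\rho-1)\frac{2\eta}{1-\eta}.
$$

Choose $\eta$ with $2\eta/(1-\eta)\le\varepsilon$. Finally, all limits lie in $\{1,3\}$, so Lemma 1 gives $\tau\ge1/4$. ∎

### F. Proof of Theorem 3

Take a self-sufficient instance. Decompose its optimal ED flow into paths from exporters to importers that follow the direction of flow. Retain only the paths from cheap to expensive buses, and let $U$ be their total amount. The other paths save nothing relative to local generation, so

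$$
c_{\sf ed}\ge\alpha^{\mathsf T}d-(\rho-1)U.
$$

The retained paths through a directed corridor $J$ form a flow of the kind defining $F_J$, so they carry at most $F_J$. Scaling all retained paths by $\psi$ therefore gives a secure injection. It is a curtailment of the ED injection, so it respects generation capacities. Its dispatch costs $\alpha^{\mathsf T}d-(\rho-1)\psi U$. Since $U\le d(\mathcal V)\le c_{\sf ed}$, the upper bound follows.

If $\psi=1$, we are done. Otherwise, let $p$ be the injection of a maximum flow for a minimizing corridor $J$. In $\omega_p$, the ED cost is $F_J$. All cheap output must cross $J$, so SCED uses at most $f_J^{\sf sc}$ of it. This gives the lower bound. ∎

### G. Proof of Theorem 4(a)

We reduce from Subset Sum, which is NP-complete [11]: given positive integers $a_1,\dots,a_N,K$, decide whether some subset of the $a_i$ sums to $K$.

Create leaves $v_i$ of cost $1$, buses $h,z$ of cost $2$, and a bus $w$ of cost $4$, with the following corridors.

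| Corridor | $f^{\sf ed}$ | $f^{\sf sc}$ |
|---|---|---|
| $v_ih$ | $a_i$ | $0.9a_i$ |
| $hz$ | $K$ | $0.95K$ |
| $zw$ | $2K$ | $K$ |

Each corridor is realized by two lines of limit $f^{\sf sc}$, with susceptances $1$ and $f^{\sf ed}/f^{\sf sc}-1\in(0,1]$.

**Case 1: some subset sums to $K$.** Give capacity $a_i$ to the selected leaves, $K$ to $z$, $2K$ to $w$, and zero to all other buses. The only demand is $2K$ at $w$, so the instance is self-sufficient. ED costs at most $3K$. In SCED, the leaves produce at most $0.9K$ and $w$ produces at least $K$. The cost is at least $0.9K+0.2K+4K$, so the price is at least $1.7$.

**Case 2: no subset sums to $K$.** Take any $\omega\in\Omega$. Decompose an optimal ED dispatch into paths from generators to loads that follow the flow, allowing trivial paths for local service.

Let $G_1$ and $M_1$ be the amounts delivered to $w$ by generators of cost $1$ and $2$, respectively. Let $G_2$ and $M_2$ be the amounts they deliver elsewhere. Then

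$$
G_1\le K,\qquad x:=G_1+M_1\le2K,\qquad
c':=G_1+G_2+2M_1+2M_2\le c_{\sf ed}.
$$

By (6), the extra cost of security is $L=\Delta_1+2\Delta_2$. We bound these terms by reducing path amounts until the flow is secure, and applying Lemma 3.

Keeping only the paths from leaves, scaled by $0.9$, gives

$$
\Delta_1\le0.1(G_1+G_2). \tag{9}
$$

Next, keep all paths from generators of cost at most $2$. Scale them by $0.9$, and then reduce deliveries to $w$ to at most $K$. This gives

$$
\Delta_2\le0.1(G_2+M_2)+\max\{0.1x,\ x-K\}.
$$

If $0.1x\ge x-K$, then $L\le0.3c'$ and the price is at most $1.3$. Otherwise, put $\zeta:=K-G_1+G_2+M_2\ge0$. Using $x\le2K$, we obtain

$$
\begin{aligned}
L-0.7c'&\le\Delta_1+1.3G_1+0.6M_1-2K-0.5G_2-1.2M_2\\
&\le\Delta_1-0.1K-0.5\zeta.
\end{aligned}\tag{10}
$$

By (9), this is at most $-0.4\zeta$.

For a second bound, let $g_i\le a_i$ be the amount delivered from $v_i$ to $w$. Keep only these paths, cap them at $0.9a_i$, and cap their total at $0.95K$. Lemma 3 gives

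$$
\Delta_1\le G_2+\max\Big\{\sum_i[g_i-0.9a_i]^+,\ 0.05K\Big\}.
$$

Rounding each $g_i$ to the nearer of $0$ and $a_i$ produces an integer sum different from $K$. Hence

$$
\sum_i\min\{g_i,a_i-g_i\}\ge1-(K-G_1).
$$

Also, $[g_i-0.9a_i]^+\le0.1\big(g_i-\min\{g_i,a_i-g_i\}\big)$. Summing gives $\sum_i[g_i-0.9a_i]^+\le0.1K-0.1$. Since $K\ge1$, it follows that $\Delta_1\le\zeta+0.1K-0.05$. Thus (10) is also at most $0.5\zeta-0.05$.

Average the two bounds with weights $2/3$ and $1/3$, and use $c'\le4K+2\zeta$:

$$
L-0.7c'\le-0.1\zeta-\frac1{60}\le-\frac{c'}{240K}.
$$

Therefore $\mathsf{PoS}_0(\alpha)\le\mathsf{PoS}(\alpha)\le1.7-1/(240K)$. ∎

### H. Proof of Theorem 4(b)

Let $\Gamma$ be a simple graph on $\{1,\dots,N\}$ with independence number $\iota$. For every fixed $\varepsilon'\in(0,1/2)$, it is NP-hard to distinguish $\iota\le N^{\varepsilon'}$ from $\iota\ge N^{1-\varepsilon'}$ [12], [13].

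For large $N$, we construct in polynomial time a network such that, for every $\rho>1$,

$$
\frac{\iota-C}{6N}\le\frac{\mathsf{PoS}_0(\alpha)-1}{\rho-1}\le\frac{\iota+C}{N}, \tag{11}
$$

where $C$ is an absolute constant. Taking $\rho=N$ and $\varepsilon'=\varepsilon/2$ then proves the theorem. All implicit constants below are absolute.

**Step 1: construction.** The buses are $o$, $z$, and $a_i,b_i,h_i$ for $1\le i\le N$. Only $o$ is cheap. Each bus $v\ne o$ is joined to a parent by a bundle of total susceptance $W_v$.

| Bus | Parent | $W_v$ | Lines in the bundle |
|---|---|---|---|
| $a_i$ | $o$ | $1/N$ | $N$ equal lines with angle limit $1$ |
| $b_i$ | $z$ | $1/N$ | $N$ equal lines with angle limit $1$ |
| $h_i$ | $o$ | $1$ | $N$ equal lines with angle limit $4$ |
| $z$ | $o$ | $N$ | one *main* line with susceptance $N/2$ and angle limit $1$; $N$ lines with susceptance $1/2$ and angle limit $2$ |

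Add *weak* lines of susceptance $N^{-4}$. The weak lines $a_ib_i$ and $b_ih_i$ have angle limit $2$. For each ordered pair $(i,j)$ adjacent in $\Gamma$, a weak line $h_ia_j$ has angle limit $3$.

Represent an injection by $u_v=-p_v/W_v$ for $v\ne o$. The cheap export is then $p_o=V(u):=\sum_{v\neq o}W_vu_v$. Consider the inequalities

$$
\begin{gathered}
|u_z|,\,|u_{a_i}|,\,|u_{b_i}|\le1,\qquad |u_{h_i}|\le4,\\
|u_{h_i}-u_{a_j}|\le3\quad(i,j\text{ adjacent}),\\
|u_{b_i}+ku_z-u_{a_i}|\le2,\qquad |u_{b_i}+ku_z-u_{h_i}|\le2 .
\end{gathered}\tag{12}
$$

Let $P^\circ$ be defined by (12) with $k=1$. Let $S^\circ$ be defined by (12) with both $k=1$ and $k=2$.

**Step 2: comparison with the actual network.** We claim that, for some $\eta=O(1/N)$,

$$
(1-\eta)P^\circ\subseteq P\subseteq(1+\eta)P^\circ,\qquad
(1-\eta)S^\circ\subseteq S\subseteq(1+\eta)S^\circ. \tag{13}
$$

Call $\phi_o-\phi_v$ the *lag* of $v$. First omit the weak lines. In the intact network, the lags of $a_i$ and $h_i$ are $u_{a_i}$ and $u_{h_i}$. The lag of $z$ is $u_z+N^{-2}\sum_i u_{b_i}$, and that of $b_i$ exceeds it by $u_{b_i}$. Losing the main line doubles the angle across its bundle. Losing any other bundle line multiplies the angle across that bundle by $1+O(1/N)$.

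Now restore the weak lines. In any state, let $\tilde x$ and $x$ be the lag vectors without and with them. Let $\mathcal L$ be the Laplacian of the whole state, and $\mathcal L'$ the unit-weight Laplacian of its weak lines, both grounded at $o$. Then

$$
x-\tilde x=-N^{-4}\mathcal L^{-1}\mathcal L'\tilde x.
$$

Since $\mathcal L^{-1}$ is positive definite, its entries are bounded in absolute value by its largest diagonal entry. That entry is an effective reactance to $o$, which the bundles bound by $O(N)$. Hence $\|\mathcal L^{-1}\|_\infty=O(N^2)$. Also, $\|\mathcal L'\|_\infty=O(N)$, so $\|x-\tilde x\|_\infty=O(\|u\|_\infty/N)$.

Thus, up to errors of this size, the line constraints in each state are inequalities of (12) or consequences of them. The value $k=2$ occurs only when the main line is out. Every inequality with $k=1$ occurs in the intact state, and every additional one with $k=2$ occurs in that outage. Since (12) implies $\|u\|_\infty\le4$, homogeneity gives (13).

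For a self-sufficient instance and $Q\in\{P,S,P^\circ,S^\circ\}$, let

$$
X_Q:=\max\{p_o:\ p\in Q,\ 0\le d+p\le\bar q\}.
$$

Scaling $p$ toward zero preserves the generation constraints. Hence (13) gives $(1-\eta)X_{P^\circ}\le X_P\le(1+\eta)X_{P^\circ}$, and likewise for $S$. Moreover,

$$
c_{\sf sc}-c_{\sf ed}=(\rho-1)(X_P-X_S),\qquad c_{\sf ed}\ge X_P. \tag{14}
$$

**Step 3: upper bound.** Let $u$ attain $X_{P^\circ}$. Define

$$
u'_{b_i}=[u_{b_i}-u_z^-]^+,\qquad u'_v=u_v^+\quad\text{for all other }v.
$$

In the coordinates $(u_z,u_{a_i},u_{b_i}+u_z,u_{h_i})$, the set $P^\circ$ is defined by bounds on coordinates and their differences. It is therefore closed under coordinatewise maxima. In these coordinates, $u'$ is the maximum of $u$ and the point $(u_z^+,0,u_z^+,0)\in P^\circ$. Thus $u'\in P^\circ$.

We have $0\le u'\le u^+$. Also, $V(u')\ge V(u)$, because the gain at $z$ is $Nu_z^-$, while the total loss at the $b_i$ is at most $u_z^-$.

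Put $t=u'_z\in[0,1]$. Define $y_z=t$, $y_{a_i}=u'_{a_i}$, and

$$
\begin{aligned}
y_{b_i}&=\min\{u'_{b_i},\ 2+u'_{a_i}-2t,\ 2+u'_{h_i}-2t\},\\
y_{h_i}&=\min\{u'_{h_i},\ y_{b_i}+t+2\}.
\end{aligned}
$$

Then $0\le y\le u'$. We check that $y\in S^\circ$. The first line of (12) is immediate, and $-1\le y_{h_i}-y_{a_j}\le3$ for adjacent $i,j$. For $k=1,2$, the definitions give

$$
-1\le y_{b_i}+kt-y_{a_i}\le2,\qquad y_{b_i}+kt-y_{h_i}\ge-2.
$$

The last expression is at most $2$ if $y_{h_i}=u'_{h_i}$, and equals $(k-1)t-2$ otherwise. So $y\in S^\circ$.

Since $u'\in P^\circ$, we have

$$
u'_{b_i}-y_{b_i}\le t,\qquad
u'_{h_i}-y_{h_i}=[u'_{h_i}-u'_{a_i}-4+t]^+\le t.
$$

The second loss is positive only if $u'_{h_i}-u'_{a_i}>3$. The indices with this property form an independent set, because adjacent $i,j$ satisfy

$$
(u'_{h_i}-u'_{a_i})+(u'_{h_j}-u'_{a_j})
=(u'_{h_i}-u'_{a_j})+(u'_{h_j}-u'_{a_i})\le6.
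$$

Using $V(u')\ge Nt$, we conclude that

$$
V(y)\ge V(u')-(\iota+1)t\ge\Big(1-\frac{\iota+1}{N}\Big)V(u').
$$

If $V(y)>V(u)$, scale $y$ down until equality holds. The resulting injection is a curtailment of the one represented by $u$, so it respects generation capacities. Therefore $X_{S^\circ}\ge[1-(\iota+1)/N]^+X_{P^\circ}$. Step 2 and (14) now give the upper bound in (11).

**Step 4: lower bound.** Let $I$ be a maximum independent set. Put $u_z=1$, and

$$
(u_{a_i},u_{b_i},u_{h_i})=
\begin{cases}(0,1,4),& i\in I,\\ (1,0,0),& i\notin I.\end{cases}
$$

Independence gives $u\in P^\circ$, and $V(u)=N+4\iota+1\le6N$. Set $d_o=0$ and $d_v=(1-\eta)W_vu_v$ for $v\ne o$. Give every generator capacity $V(u)$. This instance is self-sufficient. By (13), ED serves all demand from $o$, so $c_{\sf ed}=X_P=(1-\eta)V(u)$.

Every $y\in S^\circ$ that respects the generation constraints satisfies $y\le u$. For $i\in I$, inequalities (12) give

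$$
y_{h_i}\le y_{b_i}+y_z+2\le4+y_{a_i}-y_z\le4-y_z.
$$

For $i\notin I$, we have $y_{h_i}\le0$. The buses $a_i,b_i$ contribute at most $1$ to $V(y)$ in total. Since $y_z\le1$ and $\iota\le N$,

$$
V(y)\le Ny_z+\iota(4-y_z)+1\le N+3\iota+1=V(u)-\iota.
$$

Hence $X_S\le(1+\eta)(V(u)-\iota)$, and $X_P-X_S\ge\iota-2\eta V(u)$. By (14), the middle term of (11) is at least $\iota/(6N)-2\eta$. This proves the lower bound in (11). ∎
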